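# The sharp high-accuracy iteration constant of Nesterov–Todd steps for mixed symmetric cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zangiabadi, Mansouri and Pirhaji solve monotone mixed linear complementarity problems over a symmetric cone of rank $r$ with about $6\sqrt r\log(1/\varepsilon)$ full Nesterov–Todd (NT) steps, starting near the central path. We determine how far the factor $6\sqrt r$ can be lowered when the problem is fixed, $\varepsilon\to0$, and $r$ is large. We allow all strictly feasible sequences of NT steps with arbitrary nonnegative targets and with step lengths at most a fixed $A\ge1$. On nonpolyhedral symmetric cones, the optimal worst-case factor is $(1+o(1))\sqrt{r/(8A)}$ as $r\to\infty$. For $A=1$ it is attained by full steps. The lower bound holds on one explicit problem for every $\varepsilon$ and assumes no neighborhood of the central path. The upper bound holds on every problem, up to an additive constant that depends on the problem. With unbounded step lengths, a schedule depending only on $r$ lowers the factor to $O(\log r\log\log r)$.

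**Keywords:** Mixed symmetric cone linear complementarity problem; Nesterov–Todd step; Lower bound; Step length.

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra (EJA) of rank $r$ with symmetric cone $\mathcal K$, and let $\mathcal U$ be a Euclidean space, possibly $\{0\}$. Let $M$ be a positive semidefinite, not necessarily symmetric, operator on $\mathcal V\times\mathcal U$. The mixed symmetric cone linear complementarity problem (MSLCP) asks for $(x,s,y)\in\mathcal K\times\mathcal K\times\mathcal U$ with

$$\binom s0=M\binom xy+q,\qquad x\circ s=0.\tag{1}$$

Interior-point methods for monotone problems over symmetric cones go back to Faybusovich [1]. Gu et al. [2] analyzed full steps along the NT direction [3] for symmetric optimization. Zangiabadi et al. [4] treated (1) with the barrier update $\theta=1/(6\sqrt r)$. Their method reaches the gap $\langle x,s\rangle\le\varepsilon$ in about $6\sqrt r\log(1/\varepsilon)$ steps. (The factor 6 is omitted in Lemma 4.15 of [4].)

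Several lower bounds are known. For linear optimization in dimension $n$, Todd and Ye [5] showed that long-step methods can need order $n^{1/3}$ iterations. Deza et al. [6] used redundant constraints to bend the central path. With this technique, Mut and Terlaky [7] obtained every exponent below $1/2$ for a predictor-corrector method. Nesterov and Todd [8] showed that the order $\sqrt r\log(1/\varepsilon)$ is necessary in conic optimization if all primal-dual steps are short in the local norm.

In the other direction, Basu and Mohammad-Nezhad [9] studied the Puiseux expansion of the semidefinite central path. Mohammad-Nezhad et al. [10] used such expansions to obtain superlinear convergence under a regularity condition. Their method needs derivatives of an order that depends on the problem. To our knowledge, the best possible constant for methods built from ordinary NT steps has not been determined.

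The goal of this paper is to find that constant at high accuracy. As in [4], each problem comes with a strictly feasible starting point whose proximity to the central path is at most $1/2$. Let $N_A(\varepsilon)$ be the least number of NT steps that lead from this point, through strictly feasible points, to a gap of at most $\varepsilon$. Each step may have any target $\nu\ge0$ and any length $\alpha\in(0,A]$. Define

$$\Gamma(\mathcal K,A)=\sup\ \limsup_{\varepsilon\to0}\frac{N_A(\varepsilon)}{\log(1/\varepsilon)},$$

where the supremum is over all such problems and starting points on $\mathcal K$. We prove that for fixed $A\ge1$ and nonpolyhedral $\mathcal K$,

$$\Gamma(\mathcal K,A)=(1+o(1))\sqrt{\frac r{8A}}\qquad(r\to\infty).\tag{2}$$

In this regime, therefore, full steps can improve the iteration count of [4] by the factor $12\sqrt2\approx17$. No choice of updates, damping or proximity measure improves it further.

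The upper bound is the harder half of (2). For $A=1$ it uses updates close to $\sqrt{8/r}$, although the smaller update $2/\sqrt r$ can already make a full step from the central path infeasible. The proof shows that near its end, and on the scale of one step, every central path is close to a parabola of a special form.

The paper is organized as follows. Section 2 collects the tools. Section 3 describes the steps and the algorithm, and Section 4 proves the upper bound. Section 5 proves the lower bound and treats unbounded step lengths. Section 6 concludes. Arithmetic is exact throughout.

## 2. Preliminaries

We use the following facts from [11]. The algebra has an identity $e$, and the inner product $\langle x,s\rangle=\mathrm{tr}(x\circ s)$ is associative. The cone $\mathcal K$ is self-dual. Put $L(x)u=x\circ u$ and $P(x)=2L(x)^2-L(x^2)$. Then $P(P(u)x)=P(u)P(x)P(u)$, and $P(u)$ preserves $\mathcal K$ for $u\in\operatorname{int}\mathcal K$.

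Every $x$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$. It defines $f(x)=\sum f(\lambda_i)c_i$, and in particular the positive and negative parts $x_\pm\in\mathcal K$ and $|x|=x_++x_-$. The frame $c_1,\dots,c_r$ gives an orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$. On $\mathcal V_{ij}$, the operators $L(x)$ and $P(x)$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$.

We write $\|x\|_1$, $\|x\|$ and $\|x\|_\infty$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the eigenvalues. The first and last are dual, and

$$\|x\circ u\|_\infty\le\|x\|_\infty\|u\|_\infty,\qquad\|x\circ u\|\le\|x\|_\infty\|u\|,\qquad\|x\circ u\|_1\le\|x\|\,\|u\|.\tag{3}$$

Pairs $z=(x,s)$ carry the Euclidean product norm, and $\mathbf e=(e,e)$. Let $\mathcal B_\kappa$ be the set of pairs whose eigenvalues all lie in $[1/\kappa,\kappa]$.

**Lemma 2.1** (see Lemma 2.1 in [4]) For $x,s\in\operatorname{int}\mathcal K$, the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$ is the scaling point $w=P(x^{1/2})(P(x^{1/2})s)^{-1/2}$.

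**Lemma 2.2** On $\mathcal B_\kappa$, the eigenvalues of $w$ lie in $[\kappa^{-2},\kappa^2]$. The maps $z\mapsto s^{-1}$ and $z\mapsto P(w)$ are Lipschitz there, the latter in operator norm, with constants depending only on $\kappa$.

**Proof** The eigenvalue bound follows from Lemma 2.1, since $P(x^{1/2})$ preserves order. For two spectral decompositions we have

$$\|f(x)-f(\bar x)\|^2=\sum_{i,j}(f(\lambda_i)-f(\bar\lambda_j))^2\langle c_i,\bar c_j\rangle,\qquad\langle c_i,\bar c_j\rangle\ge0.$$

So a spectral function inherits the Lipschitz constant of $f$. By (3), the Jordan product is Lipschitz on sets bounded in $\|\cdot\|_\infty$. Both $w$ and $s^{-1}$ are built from these operations. Finally, $L(u)$ has operator norm at most $\|u\|$. ■

The next lemma is the Jordan algebra form of the Powers–Størmer inequality [12].

**Lemma 2.3** If $u,v\in\mathcal K$, then $\|u-v\|^2\le\|u^2-v^2\|_1$.

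**Proof** Put $h=u-v$. Self-duality gives $\langle h_\pm,u+v\rangle\ge\pm\langle h_\pm,h\rangle=\|h_\pm\|^2$. Hence

$$\|h\|^2\le\langle|h|,u+v\rangle=\langle\operatorname{sgn}h,\,u^2-v^2\rangle\le\|u^2-v^2\|_1.\qquad■$$

We also need a bound for exponential sums. It is analogous to the weighted polynomial inequalities of Nevai and Totik [13].

**Lemma 2.4** Let $\psi(t)$ be a real linear combination of $k$ functions $\exp(-\ell_it)$ with distinct $\ell_i\in[0,1]$. Suppose $|\psi(t)|\le\max\{1,\exp(-t)\}$ for real $t$. Then $|\psi(t)|\le7(14k)^{5|t|}$ for complex $t$ with $|t|\le1$.

**Proof** Fix $t\in\mathbb C$. Let $\sum_{j<k}\pi_jy^j$ interpolate $y\mapsto y^t$ at the nodes $y_i=\exp(-\ell_i)$. Then $\psi(t)=\sum_j\pi_j\psi(j)$, so $|\psi(t)|\le\sum_j|\pi_j|$.

On the circle $|y-1|=3/4$ we have $|y^t|\le4^{|t|}$ and $|y-y_i|>1/9$. By Cauchy's formula, a divided difference of order $j$ has modulus at most $\frac34\,9^{j+1}4^{|t|}$. In Newton's interpolation formula it multiplies a polynomial whose coefficients have absolute sum at most $2^j$. Therefore $|\psi(t)|\le18^k4^{|t|}$. In particular, $\log|\psi|\le5k$ on $|t|=k$.

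For $t=\varrho\exp(i\varphi)$ in the upper half of the disc $|t|\le k$, consider the harmonic function

$$H(t)=\operatorname{Im}\big[t(1+\log(ik/t))\big]=\varrho\Big[\big(1+\log\tfrac k\varrho\big)\sin\varphi+\big(\tfrac\pi2-\varphi\big)\cos\varphi\Big].$$

It equals $\pi|t|/2$ on the diameter and is at least $k$ on the arc. The maximum principle gives

$$\log|\psi(t)|\le5H(t)\le5\varrho\log(14k/\varrho)\le5\varrho\log(14k)+\log7.$$

The lower half of the disc follows by conjugation. ■

## 3. The central path and NT steps

Let $\mathcal F$ be the affine space of pairs $(x,s)$ that satisfy the linear equations in (1) for some $y$, and let $\mathcal L$ be its direction space. A pair in $\mathcal F$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$. Since $M$ is positive semidefinite,

$$\langle u,v\rangle\ge0\qquad\text{for all }(u,v)\in\mathcal L.\tag{4}$$

The NT direction at a strictly feasible $z$ with target $\nu$ is the solution $\Delta z=(\Delta x,\Delta s)\in\mathcal L$ of

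$$\Delta x+P(w)\Delta s=\nu s^{-1}-x.\tag{5}$$

This is system (8) of [4] before scaling. A solution exists because the kernel of $(M+\operatorname{diag}(P(w)^{-1},0))^*$ lies in $\{0\}\times\mathcal U$. It is unique by (4). The free variable plays no further role. An NT step of length $\alpha$ replaces $z$ by $z+\alpha\Delta z$, and it is *full* if $\alpha=1$.

Unique solvability for every right-hand side also shows that $\dim\mathcal L=\dim\mathcal V$. By [1], for each $\mu>0$ there is then exactly one strictly feasible $z(\mu)=(x(\mu),s(\mu))$ with $x(\mu)\circ s(\mu)=\mu e$. The proximity measure of [4] can be written as

$$\delta(z;\mu)=\|e-P(x^{1/2})s/\mu\|.$$

Note that $\delta\le1/2$ implies $\langle x,s\rangle\le2r\mu$.

**Lemma 3.5** (Lemmas 4.10, 4.12 and 4.13 in [4]) Let $z$ be strictly feasible with $\delta=\delta(z;\mu)\le1/2$. The full step with target $\mu$ gives a strictly feasible $z^+$ with

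$$\delta(z^+;\mu)\le\delta^2,\qquad\delta\Big(z^+;\big(1-\tfrac1{6\sqrt r}\big)\mu\Big)\le\tfrac12 .$$

We call this step, together with the displayed reduction of $\mu$, a *short-step iteration*.

The *$\mu$-frame* is the change of variables

$$(x,s)\mapsto\big(P(x(\mu))^{-1/2}x,\ P(s(\mu))^{-1/2}s\big).$$

It sends $z(\mu)$ to $\mathbf e$ and preserves the cone and (4). It also preserves NT steps and $\delta$, once all targets are divided by $\mu$ [3, 14]. We write $\|\cdot\|_\mu$ for the norm in this frame.

**Lemma 3.6**

(a) Let $\lambda>0$, and let $(\xi,\eta)$ be $z(\lambda\mu)$ in the $\mu$-frame. Then

$$\mathrm{tr}\,\xi+\mathrm{tr}\,\eta\le r(1+\lambda),\qquad\|\cdot\|_\mu\le\big(2\sqrt\lambda+r(1-\sqrt\lambda)^2\big)\|\cdot\|_{\lambda\mu}.$$

(b) If $z$ is strictly feasible and $\delta=\delta(z;\mu)\le1/2$, then $\|z-z(\mu)\|_\mu\le9\delta$.

(c) If $z\in\mathcal F$ and $\|z-z(\mu)\|_\mu\le1/2$, then $z$ is strictly feasible and $\delta(z;\mu)\le2\|z-z(\mu)\|_\mu$.

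**Proof** (a) The trace bound is the inequality $\langle\xi-e,\eta-e\rangle\ge0$. Since $\eta=\lambda\xi^{-1}$, the element $\xi+\eta-2\sqrt\lambda\,e$ lies in $\mathcal K$, and its trace is at most $r(1-\sqrt\lambda)^2$. So the stated factor bounds $\|\xi\|_\infty$ and $\|\eta\|_\infty$. The operator $F=P(x(\mu))^{-1/2}P(x(\lambda\mu))^{1/2}$ satisfies $FF^*=P(\xi)$ and thus has norm $\|\xi\|_\infty$. The same argument applies to the second component.

(b) In the $\mu$-frame, $s=x^{-1}+P(x^{-1/2})h$ with $\|h\|=\delta$. Put $D=\|x^{1/2}-x^{-1/2}\|$, so that $\|x^{\pm1/2}\|_\infty\le1+D$. From $\langle x-e,s-e\rangle\ge0$ we get

$$D^2\le\langle e-x^{-1},h\rangle\le(1+D)D\delta.$$

Hence $D\le2\delta\le1$. It follows that $\|x^{\pm1}-e\|\le4\delta$ and $\|s-e\|\le8\delta$.

(c) In the $\mu$-frame, use $P(x^{1/2})s-e=P(x^{1/2})(s-e)+(x-e)$ and $\|x\|_\infty\le3/2$. ■

**Lemma 3.7** In any frame, let $z\in\mathcal F\cap\mathcal B_\kappa$ and $(u,v)\in\mathcal L$. Put $R=u+P(w)v-\nu s^{-1}+x$. Then the NT direction with target $\nu$ satisfies $\|\Delta z-(u,v)\|\le\kappa^4\|R\|$.

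**Proof** With $(u',v')=(u,v)-\Delta z$ we have $R=u'+P(w)v'$. By (4),

$$\|P(w)^{-1/2}R\|^2\ge\|P(w)^{-1/2}u'\|^2+\|P(w)^{1/2}v'\|^2.$$

Now apply the eigenvalue bound of Lemma 2.2. ■

### 3.1. An algorithm with step lengths at most A

Fix $A\ge1$ and $1\le\gamma<\sqrt{8A}$. Assume $r>8A$ and put $\theta=\gamma/\sqrt r$. The *move* $S(\alpha,t)$ acts on $(z,\mu)$ as follows. It takes the NT step of length $\alpha$ with target $(1-t\theta/\alpha)\mu$, and then replaces $\mu$ by $(1-t\theta)\mu$. The algorithm is given in **Fig. 1**. For $A=1$, all its steps are full.

**Fig. 1: Feasible NT-step algorithm for MSLCP**

> **Step 0 (Initialization):** Take a strictly feasible $z$ and $\mu=\mu^0$ with $\delta(z;\mu)\le1/2$. Put $K=\lceil\sqrt{\log r}\,\rceil$ and $J=\lceil\log_2\log_2r\rceil$.
>
> **Step 1 (Test):** If $2r\mu\le\varepsilon$, stop.
>
> **Step 2 (Centering):** Apply $S(1,0)$ exactly $J$ times and store $(z,\mu)$.
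>
> **Step 3 (Fast phase):** Apply $S(1,A^{-1/2})$ once, $S(A,1)$ exactly $K$ times, and $S(1,0)$ once. The phase fails as soon as a point is not strictly feasible, or if $\delta(z;\mu)>1/2$ at its end.
>
> **Step 4 (Safeguard):** After a failure, restore $(z,\mu)$ and perform $K$ short-step iterations. In either case, go to Step 1.

By Lemma 3.5, we always have $\delta\le1/2$ at Step 1 and $\delta\le1/r$ after Step 2.

## 4. Convergence analysis

The aim of this section is to show that the fast phase succeeds when $r$ is large and $\mu$ is small. Write the point $z((1-h)\mu)$ in the $\mu$-frame as

$$\zeta(h)=(\xi(h),\eta(h))=\mathbf e+\sum_{j\ge1}\zeta_jh^j,\qquad\zeta_j=(\xi_j,\eta_j)\in\mathcal L.$$

We first bound these coefficients in terms of the rank alone.

**Lemma 4.8** For every problem with $r\ge2$ there is $\bar\mu>0$ such that, for $\mu\le\bar\mu$, the series represents $\zeta$ on $|h|\le1/2$ and

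$$\|\xi_j\|_1,\ \|\eta_j\|_1\le15\,r^{1+60\varrho}\varrho^{-j}\qquad(j\ge1,\ 0<\varrho\le1/2).$$

**Proof** Put $Q(\mu)=P(x(\mu))^{1/2}$ and

$$F_\mu(t)=Q(\mu)^{-1}Q(\mu\exp(-t)).$$

Then $\xi(h)=F_\mu(t)e$ for $t=-\log(1-h)$.

The functions $Q^{\pm1}$ are semialgebraic. By the Newton–Puiseux theorem, they are meromorphic in $\mu^{1/n}$ near $0$ for some integer $n$. Hence $F_\mu(t)$ is a Laurent series in $\mu^{1/n}$ with finitely many negative powers. Each coefficient is a finite combination of functions $\exp(-\ell t)$ with $\ell$ rational.

For real $t$, Lemma 3.6(a) and its proof give

$$F_\mu(t)F_\mu(t)^*=P(F_\mu(t)e),\qquad\|F_\mu(t)\|\le\|F_\mu(t)e\|_1\le r(1+\exp(-t)).\tag{6}$$

So the coefficients of the negative powers vanish identically. Consequently, as $\mu\to0$, $F_\mu$ converges uniformly on compact subsets of $\mathbb C$ to a finite sum

$$F(t)=\sum_{i=1}^kE_i\exp(-\ell_it),$$

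with distinct $\ell_i$ and nonzero $E_i$. The limit also satisfies (6), and the norm bound forces $\ell_i\in[0,1]$.

Next we bound $k$. The identity $F_\mu(t+t')=F_\mu(t)F_{\mu\exp(-t)}(t')$ gives $F(t+t')=F(t)F(t')$, and $F(0)=I$. Thus the $E_i$ are complementary projections, and $F(t)$ is diagonal in a fixed basis. Its singular values therefore agree with the numbers $\exp(-\ell_it)$ up to bounded factors. For large $t$, at least $k$ of them are distinct. But $P(F(t)e)$ has at most $r(r+1)/2$ distinct eigenvalues. Hence $k\le r^2$ and $14k\le r^6$.

For $\|u\|_\infty\le1$, Lemma 2.4 applies to $\langle u,F(t)e\rangle/(2r)$. If $|h|=\varrho\le1/2$, then $|t|\le2\varrho$, and so $|\langle u,F(t)e\rangle|\le14r^{1+60\varrho}$. By uniform convergence,

$$|\langle u,\xi(h)\rangle|\le15r^{1+60\varrho}$$

for all small $\mu$ and all these $u$ and $h$. Cauchy's estimate and duality give the bound on $\xi_j$. The proof for $\eta_j$ is the same. ■

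For the rest of this section, $\mu\le\bar\mu$ and $r$ is sufficiently large. The required size of $r$ and the constants in $O(\cdot)$ depend **only on $A$ and $\gamma$**. Put

$$\omega=r^{-1/5},\qquad a=(a_x,a_s)=\theta\zeta_1,\qquad b=(b_x,b_s)=\theta^2\zeta_2,\qquad d=b_x-b_s.$$

Lemma 4.8 with $\varrho=1/\log r$ gives

$$\sum_{j\ge3}j^2\theta^j\big(\|\xi_j\|_1+\|\eta_j\|_1\big)=O(r^{-1/2}\log^3r)=O(\omega^2).\tag{7}$$

Thus $\zeta(t\theta)$ is close to the parabola $\mathbf e+ta+t^2b$ for $0\le t\le1$. The next lemma describes this parabola and is the source of the constant 8.

**Lemma 4.9** The norms of $a$, $b$ and $d$ are $O(1)$, and

$$b=(d_+,d_-)+O(\omega),\qquad d\circ a_s=O(\omega^2),\qquad\|d\|_\infty\le\frac{\gamma^2}8+O(\sqrt\omega).$$

**Proof** Put $g=(a_x-a_s)/2$. We compare coefficients in $\xi(h)\circ\eta(h)=(1-h)e$.

*Order one* gives $a_x+a_s=-\theta e$. Hence $a_x=g-\theta e/2$ and $a_s=-g-\theta e/2$. By (4), $\|a\|\le\gamma$ and $\|g\|^2\le\gamma^2/4$.

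*Order two* gives

$$b_x+b_s=-a_x\circ a_s=g^2-\theta^2e/4.$$

By (4), both $\|b\|$ and $\|d\|$ are at most $\|b_x+b_s\|=O(1)$.

*Order three* gives

$$g\circ d+\tfrac\theta2(b_x+b_s)=\theta^3(\xi_3+\eta_3).$$

By (7), $g\circ d=O(\omega^2)$. Therefore $d\circ a_s=O(\omega^2)$ as well.

*Order four* gives

$$b_x\circ b_s=-\theta^4(\xi_4+\eta_4)-\theta^3(\xi_3\circ a_s+a_x\circ\eta_3).$$

By (3) and (7), $\|b_x\circ b_s\|_1=O(\omega^2)$.

It follows that

$$g^4-d^2=\tfrac12\theta^2g^2-\tfrac1{16}\theta^4e+4\,b_x\circ b_s$$

has $\|\cdot\|_1$-norm $O(\omega^2)$. Lemma 2.3 yields $g^2=|d|+O(\omega)$. Thus

$$b_x-d_+=b_s-d_-=\tfrac12(b_x+b_s-|d|)=O(\omega).$$

It remains to bound $\|d\|_\infty$. First,

$$\|d_+\|^2-\|d_-\|^2=\langle d,|d|\rangle=\langle d\circ g,g\rangle+O(\omega)=O(\omega).$$

So $\|d_+\|$ and $\|d_-\|$ differ by $O(\sqrt\omega)$. Next put $u=d_+/\|d_+\|+d_-/\|d_-\|$, omitting any zero part. Then $e-u\in\mathcal K$ and $\|u\|\le\sqrt2$, and hence

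$$\|d_+\|+\|d_-\|=\langle u,|d|\rangle\le\mathrm{tr}\,g^2+O(\omega)\le\gamma^2/4+O(\omega).$$

Each of the two norms is therefore at most $\gamma^2/8+O(\sqrt\omega)$. ■

The fast phase follows a shifted copy of the central path, namely

$$Z_\beta(\mu)=z(\mu)-\tfrac12\beta\theta^2\mu^2z''(\mu)\in\mathcal F.$$

In the $\mu$-frame this point is $\mathbf e-\beta b$.

**Lemma 4.10** There are $C,E_0>0$, depending only on $A$ and $\gamma$, with the following property. Let $0\le\beta\le1/A$, and let $z\in\mathcal F$ satisfy $E:=\|z-Z_\beta(\mu)\|_\mu\le E_0$. Then $z$ is strictly feasible. For $\alpha\in[1,A]$ and $t\in[0,1]$, the move $S(\alpha,t)$ gives $(z^+,\mu^+)$ with

$$\|z^+-Z_{\beta^+}(\mu^+)\|_{\mu^+}\le C(E+\omega),\qquad\beta^+=t^2-(\alpha-1)\beta.$$

**Proof** Work in the $\mu$-frame and put

$$\bar z=(\bar x,\bar s)=(e-\beta d_+,\ e-\beta d_-).$$

By Lemma 4.9, $\|z-\bar z\|\le E+O(\omega)$. Since $\gamma^2<8A$, the same lemma shows that $\beta\|d\|_\infty$ is at most a constant smaller than 1. So, for small $E_0$, both $z$ and $\bar z$ lie in $\mathcal B_\kappa$ with $\kappa=O(1)$.

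Write $d=\sum\lambda_ic_i$. The scaling point of $\bar z$ is

$$\bar w=\sum_i\exp(\phi(\lambda_i))\,c_i,\qquad\phi(\lambda)=\tfrac12\operatorname{sgn}(\lambda)\log(1-\beta|\lambda|).$$

The function $\phi$ is odd and has Lipschitz constant $O(1)$ on $|\lambda|\le\|d\|_\infty$. Hence $P(\bar w)-I$ acts on $\mathcal V_{ij}$ as a scalar of size $O(|\lambda_i+\lambda_j|)$. By orthogonality of the Peirce spaces,

$$\|(P(\bar w)-I)a_s\|=O(\|d\circ a_s\|)=O(\omega^2).$$

We also have $a_x+a_s=-\theta e$ and $\|\bar s^{-1}-e\|=O(1)$. Together these give

$$a_x+P(\bar w)a_s+\theta\bar s^{-1}=O(\omega^2).\tag{8}$$

Comparing the coefficient of each $c_i$ shows that $\beta d_++\beta P(\bar w)d_-=\bar s^{-1}-\bar x$. Thus

$$\beta\big(b_x+P(\bar w)b_s\big)-\bar s^{-1}+\bar x=O(\omega).\tag{9}$$

Add $t/\alpha$ times (8) to (9), and use Lemma 2.2 to replace $\bar z$ by $z$. The vector $(t/\alpha)a+\beta b\in\mathcal L$ then satisfies (5), with target $1-t\theta/\alpha$, up to a residual $O(E+\omega)$. Lemma 3.7 gives

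$$z^+=\mathbf e+ta+(\alpha-1)\beta b+O(E+\omega).$$

On the other hand, by (7), the point $Z_{\beta^+}(\mu^+)$ in the $\mu$-frame is

$$\zeta(t\theta)-\tfrac12\beta^+\theta^2(1-t\theta)^2\zeta''(t\theta)=\mathbf e+ta+(t^2-\beta^+)b+O(\omega^2).$$

The two expressions agree up to $O(E+\omega)$. By Lemma 3.6(a), passing to the $\mu^+$-frame costs a factor $O(1)$. ■

### 4.1. Complexity analysis

**Theorem 4.11** Let $A\ge1$ and $1\le\gamma<\sqrt{8A}$. There is $r_0(A,\gamma)$ such that, on every MSLCP with $r\ge r_0$ and for $\varepsilon\le r\mu^0$, the algorithm in Fig. 1 reaches a gap of at most $\varepsilon$ within

$$\Big(1+\frac{J+2}K\Big)\frac{\sqrt r}\gamma\log\frac{2r\mu^0}\varepsilon+C_0$$

NT steps. Here $(J+2)/K\to0$ as $r\to\infty$, and $C_0$ depends on the problem and on $\mu^0$, but not on $\varepsilon$. The number of steps is also $O(\sqrt r\log(2r\mu^0/\varepsilon))$ with an absolute constant.

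**Proof** Consider a fast phase that starts with $\mu\le\bar\mu$. By Lemma 3.6(b), it starts within $9/r\le\omega$ of $Z_0(\mu)=z(\mu)$. In Lemma 4.10, the first move changes $\beta$ from $0$ to $1/A$. The next $K$ moves keep $\beta=1/A$, and the last move returns it to $0$.

By induction, all errors are at most $2\omega(C+1)^{K+2}$. This tends to zero, because $K=o(\log r)$. For large $r$ the lemma therefore applies at every move, and Lemma 3.6(c) gives $\delta\le1/2$ at the end. So the phase succeeds.

A successful cycle uses $K+J+2$ steps and lowers $\log\mu$ by at least $K\gamma/\sqrt r$. Every cycle uses at most $2K+J+2=O(K)$ steps and lowers $\log\mu$ by at least $K/(6\sqrt r)$. In particular, only finitely many cycles start with $\mu>\bar\mu$. Both bounds follow. ■

**Remark** The fast phase can fail when $\mu$ is not small. Let $A=1$ and $\gamma\ge2$, and put $u=-(\theta e+\gamma c_1)/2$ and $v=-(\theta e-\gamma c_1)/2$. Since $\langle u,v\rangle=0$, some skew-symmetric $M$ has $Mu=v$. With $q=e-Me$, the full step from $\mathbf e$ with target $1-\theta$ gives $x^+=e+u\notin\mathcal K$.

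## 5. The lower bound

We now construct a problem on which no choice of targets and step lengths does better.

**Theorem 5.12** Every nonpolyhedral symmetric cone of rank $r\ge3$ carries a problem (1), with no free variables and with $M$ skew-symmetric, that has the following property. From the central point $z(1)$,

$$N_A(\varepsilon)\ge\Big(\sqrt{\frac r{8A}}-1\Big)\log\frac{r-2}\varepsilon\qquad\text{for all }1\le A<r/8\text{ and all }\varepsilon>0.$$

**Proof** *The problem.* Fix a Jordan frame. Since $\mathcal K$ is not polyhedral, we may assume $\mathcal V_{12}\ne\{0\}$. Choose $j\in\mathcal V_{12}$ with $j^2=c_1+c_2$. Then $c_1,c_2,j$ span a copy of the real symmetric $2\times2$ matrices [11, Chapter IV].

Put $f=c_3+\dots+c_r$ and $m=\sqrt{(r-2)/2}$, so that $\|mj\|=\|f\|$. Define

$$Mc_1=-c_2,\qquad Mc_2=c_1,\qquad M(mj)=f,\qquad Mf=-mj,\qquad q=2c_2,$$

and let $M$ vanish on the orthogonal complement of $c_1,c_2,j,f$. This operator is skew-symmetric. The space $\mathcal F$ contains the affine plane of pairs $x=X+\sigma f$, $s=Y+\sigma f$, where

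$$X=\begin{pmatrix}1&m\sigma\\m\sigma&m^2\sigma^2+p\end{pmatrix},\qquad Y=\begin{pmatrix}m^2\sigma^2+p&-m\sigma\\-m\sigma&1\end{pmatrix}.\tag{10}$$

Here $XY=pI$. The pair is strictly feasible exactly when $p,\sigma>0$, and its gap is $2p+(r-2)\sigma^2$. The point $z(1)$ has $p=\sigma=1$.

*The steps.* We claim that the NT direction with target $\nu$ is the tangent vector to (10) given by

$$\dot p=\nu-p,\qquad2\sigma\dot\sigma=\nu-\sigma^2.$$

Indeed, the scaling point is $W+f$ with $W=\sqrt p\,Y^{-1}$. Differentiating $X=pY^{-1}$ gives $\dot X+W\dot YW=\nu Y^{-1}-X$. Also $2\dot\sigma=\nu/\sigma-\sigma$. These are the equations (5).

All iterates therefore stay in the plane (10). A step of length $\alpha$ gives

$$\sigma^+=(1+\rho)\sigma,\qquad\rho=\frac{\alpha(\nu-\sigma^2)}{2\sigma^2}\ge-\frac\alpha2,\qquad p^+=p+\alpha(\nu-p)-m^2\sigma^2\rho^2.$$

Put $u=p/\sigma^2-1$. Strict feasibility gives $u>-1$. Since $m^2+1=r/2$, we obtain

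$$(1+\rho)^2u^+=(1-\alpha)u-\tfrac r2\rho^2.\tag{11}$$

*An invariant.* Put $B=A-1$ and $U=rB/(r-2B)\ge B$. We show that $u\le U$ at every iterate. Initially $u=0$.

If $u\ge0$, then $1-\alpha\le1+2\rho\le(1+\rho)^2$, so (11) gives $u^+\le u$.

If $u<0$, then $(1-\alpha)u\le B$. Moreover, the minimum of $U(1+\rho)^2+\frac r2\rho^2$ over $\rho\in\mathbb R$ is $Ur/(2U+r)=B$. So (11) gives $u^+\le U$.

In both cases we also have $(1-\alpha)u\le U$.

*The progress per step.* Suppose a step decreases $\sigma$, so that $-1<\rho<0$. From (11) and $u^+>-1$,

$$\tfrac r2\rho^2<1+U\le\frac{rA}{r-2A}.$$

Hence $1/|\rho|>\sqrt{r/(2A)-1}\ge\sqrt{r/(2A)}-1$. The step lowers $\log\sigma^2$ by

$$-2\log(1-|\rho|)\le\frac2{1/|\rho|-1}\le\Big(\sqrt{\frac r{8A}}-1\Big)^{-1}.$$

A gap of at most $\varepsilon$ requires $\sigma^2\le\varepsilon/(r-2)$. This proves the bound. ■

**Corollary 1** For each fixed $A\ge1$, formula (2) holds uniformly over all nonpolyhedral symmetric cones of rank $r$.

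**Proof** The steps retained by the algorithm form an admissible sequence in the definition of $N_A$. Apply Theorem 4.11 with $\gamma$ arbitrarily close to $\sqrt{8A}$, together with Theorem 5.12. ■

**Remark** Polyhedral cones must be excluded. For the orthant, $F(t)$ in Lemma 4.8 is diagonal, so each coordinate of $\zeta(h)$ tends to $(1-h)^\ell$ for some $\ell\in[0,1]$. Hence $\|d\|_\infty\le\theta^2$ for small $\mu$. The condition $\gamma^2<8A$ was used only to keep $\beta\|d\|_\infty$ away from 1. Every fixed $\gamma$ therefore works, and $\Gamma(\mathbb R^r_+,A)=o(\sqrt r)$.

### 5.1. Unbounded step lengths

Formula (2) suggests that very long steps can remove the factor $\sqrt r$, and we now confirm this. Occasional long steps are also known to accelerate gradient descent [15]. The mechanism here is that a long step magnifies a small deviation from the central path, and this deviation contains a higher derivative of the path.

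**Theorem 5.13** For each $r\ge3$ there is a list of $O(\log r\log\log r)$ pairs of positive numbers $(\alpha_i,\lambda_i)$, depending only on $r$, with the following property. Take any MSLCP of rank $r$, any $\mu\le\bar\mu$ with $\bar\mu$ as in Lemma 4.8, and any strictly feasible $z$ with $\delta(z;\mu)\le1/2$. Then the NT steps with lengths $\alpha_i$ and targets $\lambda_i\mu$ pass through strictly feasible points and end at a point with $\delta(\cdot\,;3\mu/4)\le1/2$.

**Proof** Work in the $\mu$-frame. Write $O^*(X)$ for a quantity of norm at most $r^CX$, with $C$ absolute. By Lemma 3.6(a), the norms of the frames between $3\mu/4$ and $\mu$ differ by a factor of at most $r$.

Put $n=\lceil40\log_2r\rceil$. For $0\le p\le n$ and $\beta\in\mathbb R^p$, define

$$T(\beta)=\mathbf e+\sum_{j=1}^p\beta_j\zeta_j\in\mathcal F.$$

Lemma 4.8 gives $\|\zeta_j\|\le30r^{31}2^j$. Hence $\sum_{j\le n}\|\zeta_j\|=O^*(1)$, and $\sum_{j>p}h^j\zeta_j=O^*(h^{p+1})$ for $0<h\le1/4$.

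*One step.* Let $1\le p\le n$, $0<\tau\le r^{-C_1}$ and $\beta\in[\tau,1]^p$, where $C_1$ is a sufficiently large absolute constant. Define

$$h=\tau^3,\qquad\tau'=h^{p+1},\qquad\alpha=1+\frac{\beta_p}{h^p},\qquad\beta'_j=h^j-h^p\frac{\beta_j}{\beta_p}\quad(1\le j<p).$$

Then $h^j/2\le\beta'_j\le h^j$, so $\beta'\in[\tau',1]^{p-1}$. We claim that every $z\in\mathcal F$ within $\tau'$ of $T(\beta')$ is strictly feasible, and that the step from $z$ with length $\alpha$ and target $1-h$ ends within $\tau$ of $T(\beta)$.

The deviation $D=z-\zeta(h)$ satisfies

$$D=-\frac{h^p}{\beta_p}\big(T(\beta)-\mathbf e\big)+O^*(h^{p+1}).$$

In particular, $D=O^*(h^p/\beta_p)$, and $h^p/\beta_p\le\tau^2$. By Lemmas 3.5 and 3.6, $z$ is strictly feasible and $z+\Delta z=\zeta(h)+O^*(\|D\|^2)$. Since $\alpha\le2\beta_p/h^p$ and $\zeta(h)=\mathbf e+O^*(h)$, we get

$$z+\alpha\Delta z=\zeta(h)+(1-\alpha)D+O^*(\alpha\|D\|^2)=T(\beta)+O^*(\tau^2).$$

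This proves the claim when $C_1$ is large.

*The schedule.* Start the recursion $(\beta,\tau)\mapsto(\beta',\tau')$ at $p=n$, with $\beta_j=4^{-j}$ and $\tau=r^{-C_1}\le4^{-n}$. It ends at $p=0$, where $T=\mathbf e$, with a tolerance $\tau_0$ given by

$$\log(1/\tau_0)=3^n(n+1)!\,C_1\log r.$$

By Lemmas 3.5 and 3.6(b), $O(\log\log(1/\tau_0))=O(n\log n)$ full centering steps bring the given point within $\tau_0$ of $\mathbf e$.

Now take the $n$ steps constructed above, in the order $p=1,\dots,n$. The final point lies within $r^{-C_1}+30r^{31}2^{-n}\le1/(4r)$ of $\zeta(1/4)$. Lemma 3.6(a) and (c) complete the proof. ■

Repeating this list, with the safeguard of Fig. 1, solves each fixed problem in $O(\log r\log\log r\cdot\log(1/\varepsilon))$ NT steps plus a constant that depends on the problem.

## 6. Concluding remarks

For a fixed problem at high accuracy, we found the optimal worst-case coefficient of $\log(1/\varepsilon)$ for feasible NT steps of length at most $A$. On nonpolyhedral cones of large rank it is $(1+o(1))\sqrt{r/(8A)}$. With unbounded lengths the coefficient is at most polylogarithmic in $r$, and Theorem 5.12 shows that this requires lengths of order at least $r/\operatorname{polylog}r$.

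The upper bounds are not proposed as practical methods. The threshold $r_0$ is large, we give no bound on $\bar\mu$, and Theorem 5.13 uses extremely long steps. We have not determined the best constant when no problem-dependent additive term is allowed. For full steps, Theorem 5.12 shows that it is at least $1/\sqrt8$.
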